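# Rate-Optimal Confidence Intervals for Principal Components Analysis at Normal Models With Evenly Spread Eigenvalues

Claude

*Autonomous unpublished manuscript*

Salibián-Barrera, Van Aelst, and Willems (2006) constructed robust confidence intervals for the $k$th eigenvalue of a shape matrix and for the proportion of variance explained by $k$ principal components. Their theory covers simple eigenvalues in a fixed dimension $p$. We determine how short any such intervals can be when $p$ grows. We assume $n>p$ normal observations, consecutive eigenvalue gaps of order $1/p$ relative to the smallest eigenvalue, and $k/p$ bounded away from 0 and 1. With $\tau=p/\{n\log(2+p^2/n)\}$, the shortest intervals that are valid throughout this class have length of order $n^{-1/2}+\tau$ for the eigenvalue and $(np)^{-1/2}+\tau^2$ for the proportion. For orthogonally invariant intervals that are valid on a somewhat larger class, the lower bound holds at every one of these spectra. The classical normal limit for the proportion can be attained uniformly if and only if $p=o(n^{3/5}\log^{4/5}n)$. Plugging in any affine equivariant shape estimator, such as an MM estimator, already fails to attain it when $p/n^{1/3}\to\infty$. The estimators that attain our bounds are not robust.

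KEY WORDS: Confidence intervals; Explained variance; High dimension; Lower bounds; MM estimators; Principal components.

## 1. INTRODUCTION

In principal components analysis (PCA), the number of components to retain is usually chosen from the eigenvalues of a scatter matrix and from the proportions of variance that they explain. Anderson (1963) derived the limit theory for the sample eigenvalues, and Beran and Srivastava (1985) studied their bootstrap. Salibián-Barrera, Van Aelst, and Willems (2006), henceforth SVW, developed a robust version of this inference. They estimate the shape matrix by an MM estimator and obtain intervals from its asymptotic variance or from a fast and robust bootstrap. Their Theorem 3 shows that this bootstrap is consistent for simple eigenvalues in fixed dimension. Ties are a known obstacle (Eaton and Tyler 1991), and SVW advise caution when eigenvalues are close. In a well-conditioned matrix of large dimension $p$, however, the average relative gap is at most of order $1/p$. We ask what any method can achieve when all gaps are of this order.

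Work on spectra in growing dimension does not settle this question. El Karoui (2008) and Kong and Valiant (2017) gave consistent estimators of the spectral distribution. Koltchinskii (2024) estimated $\operatorname{tr}f(\Sigma)$ at the parametric rate for $p\lesssim n^{m/(m+2)}$ when $f$ has $m+1\ge3$ bounded derivatives, with the sufficient condition $p\lesssim n^{1/3}$ for the plug-in estimator. Deitmar (2025) treated holomorphic $f$. The explained variance corresponds instead to a function with a kink at an unknown point inside the spectrum. Lower bounds for nonsmooth spectral quantities are known for matrix sketching (Li, Nguyen, and Woodruff 2014; Yang 2026) and for quantum states (Fanizza, O'Donnell, and Wadhwa 2026; see also Bakshi, Singh, and Tan 2026). These are worst-case bounds, proved at spectra designed to be difficult.

Our lower bound starts from an arbitrary evenly spread spectrum. For normal data and an index $k$ in the bulk, it gives the exact order of the shortest intervals for both parameters considered by SVW. In particular, the fixed-dimension theory for the explained variance has a critical dimension, $n^{3/5}\log^{4/5}n$, which no loss function, bias correction, or resampling scheme can improve. The main tool is an inequality for the divided differences of the gradient of an invariant power function. We combine it with the moment matching and polynomial approximation methods of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Cycle statistics, which enter the proof of the inequality, were used for moment estimation by Li et al. (2014) and Kong and Valiant (2017). A moment-preserving path was used by Yang (2026).

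Section 2 defines the model, and Section 3 states the lower bound. Section 4 gives matching estimators, the critical dimension, and a limitation of affine equivariant estimators. Section 5 contains an example and Section 6 concludes. The proofs are in the Appendix.

## 2. EVENLY SPREAD SPECTRA

Let $x_1,\dots,x_n$ be independent $N_p(\mu,\Sigma)$ vectors, with $n\ge p+1$. Write $\lambda=(\lambda_1\ge\dots\ge\lambda_p>0)$ for the spectrum of $\Sigma$ and $s_k(\lambda)=\lambda_1+\dots+\lambda_k$. The parameters of interest are
$$
\gamma_k=\frac{\lambda_k}{|\Sigma|^{1/p}}\qquad\text{and}\qquad p_k=\frac{s_k(\lambda)}{s_p(\lambda)}.
$$
The first is the $k$th eigenvalue of the shape matrix $\Gamma=|\Sigma|^{-1/p}\Sigma$. Throughout, $\delta>0$ is fixed and $\delta p\le k\le(1-\delta)p$.

**Definition 1.** For $K\ge1$, the class $\mathcal S(K)$ of *evenly spread* spectra consists of all $\lambda$ with
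$$
\frac1{Kp}\le\frac{\lambda_j-\lambda_{j+1}}{\lambda_p}\le\frac Kp,\qquad j=1,\dots,p-1.
$$
An interval is *valid on* $\mathcal S(K)$ if its coverage is at least $1-\alpha$ for all $\mu$ and all $\Sigma$ with spectrum in $\mathcal S(K)$. Here $\alpha\in(0,1/2)$ is fixed.

For fixed $p$, the estimator of $p_k$ based on the sample covariance matrix has asymptotic variance
$$
\sigma_k^2=\frac{2}{s_p(\lambda)^2}\Big\{(1-p_k)^2\sum_{j\le k}\lambda_j^2+p_k^2\sum_{j>k}\lambda_j^2\Big\}. \tag{1}
$$
For an MM estimator, this is divided by the shape efficiency. On $\mathcal S(K)$ we have $\sigma_k^2\asymp1/p$. The fixed-dimension theory thus suggests intervals with length of order $(np)^{-1/2}$ for $p_k$, and similarly $n^{-1/2}$ for $\gamma_k$. The correction to these orders is expressed through
$$
\tau=\frac{p}{n\log(2+p^2/n)}.
$$

## 3. A LOWER BOUND FOR THE LENGTH OF CONFIDENCE INTERVALS

Let $\bar P_\lambda$ and $\bar E_\lambda$ denote probability and expectation when $\mu=0$ and $\Sigma=O\operatorname{diag}(\lambda)O^t$, with $O$ uniform on the orthogonal group. For an orthogonally invariant statistic, such as a function of the MM eigenvalues, the averaging over $O$ has no effect.

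**Theorem 1.** There is a constant $c=c(K,\delta,\alpha)>0$ with the following property. Let $I_\gamma$ and $I_p$ be intervals for $\gamma_k$ and $p_k$ that are valid on $\mathcal S(8K)$. Then, for every $\lambda\in\mathcal S(K)$,
$$
\bar E_\lambda|I_\gamma|\ge c\,(n^{-1/2}+\tau)\qquad\text{and}\qquad \bar E_\lambda|I_p|\ge c\,\{(np)^{-1/2}+\tau^2\}.
$$

The rates arise as follows. When $p^2/n$ is large, a window of width about $p/n$ around $\lambda_k$ contains $N\asymp p^2/n$ eigenvalues. We show that a motion of these eigenvalues is nearly invisible if it preserves their power sums up to an order of about $\log N$. Such a motion can displace groups of about $p\tau$ eigenvalues by a distance of about $\tau$. This changes $\lambda_k$ by order $\tau$ and $s_k$ by order $p\tau^2$.

**Remark 1.** The proof uses only total variation distances. The bound therefore persists if the centered sample is altered by a random mechanism that does not depend on $\Sigma$, with coverage and length evaluated for the altered data. This covers multivariate $t$ data and the replacement of observations by outliers from a fixed distribution.

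## 4. ATTAINING THE BOUND

### 4.1 Estimators Based on the Characteristic Polynomial

Let $S$ be the sample covariance matrix with divisor $\nu=n-1$. Let $e_j(S)$ be the $j$th elementary symmetric function of its eigenvalues, and write $(\nu)_j=\nu(\nu-1)\cdots(\nu-j+1)$. For nonreal $w$, define
$$
\hat e_j=\frac{\nu^je_j(S)}{(\nu)_j},\qquad R_\lambda(w)=\frac{\sum_{j=0}^p(-1)^j\hat e_jw^{p-j}}{\prod_{j=1}^p(w-\lambda_j)}.
$$
The numerator is unbiased for the characteristic polynomial of $\Sigma$. It inverts a finite free convolution in the sense of Marcus, Spielman, and Srivastava (2022). As in the deconvolution method of Arizmendi, Tarrago, and Vargas (2020), we work at a distance from the real axis.

For a constant $A\ge1$, put
$$
\eta_\lambda=A\,\frac{s_p(\lambda)}p\Big(\frac pn+\frac1{\sqrt n}\Big),\qquad \mathcal C_\lambda=\{t+\mathrm iy:\ y\ge\eta_\lambda,\ |t-\lambda_k|\le y\}.
$$
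Call $\lambda\in\mathcal S(K)$ *compatible* with the data if
$$
\Big|\frac{\operatorname{tr}S}{s_p(\lambda)}-1\Big|\le\frac12\qquad\text{and}\qquad |R_\lambda(w)-1|\le\frac12\Big(\frac{\eta_\lambda}{\operatorname{Im}w}\Big)^{1/4}\quad\text{for all }w\in\mathcal C_\lambda. \tag{2}
$$
The compatible spectra form a compact set. Let $\tilde\lambda$ be its lexicographically first element. With a second constant $A'$, define
$$
\hat\gamma_k=\tilde\lambda_k/\hat e_p^{1/p},\qquad \hat p_k=\hat s_k/\operatorname{tr}S,
$$
$$
\hat s_k=s_k(\tilde\lambda)+\frac{\operatorname{tr}S-s_p(\tilde\lambda)}2+\frac1\pi\int_{A'\eta_{\tilde\lambda}}^\infty\log|R_{\tilde\lambda}(\tilde\lambda_k+\mathrm iv)|\,dv. \tag{3}
$$
If no spectrum is compatible, set both estimates to 0.

**Theorem 2.** There are constants $A,A',C,n_0$, depending only on $K,\delta,\alpha$, such that for $n\ge n_0$ the intervals
$$
\hat\gamma_k\pm C(n^{-1/2}+\tau)\qquad\text{and}\qquad \hat p_k\pm C\{(np)^{-1/2}+\tau^2\}
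$$
are valid on $\mathcal S(K)$.

For $K\ge8$, Theorems 1 and 2 determine the minimax lengths on $\mathcal S(K)$ up to constant factors.

### 4.2 The Critical Dimension

The next result says exactly when the classical limit, including its variance (1), can be retained.

**Theorem 3.** Fix $K\ge8$ and let $p\to\infty$ with $n\ge p+1$. There exist estimators $T_n$ such that $\sqrt n\,(T_n-p_k)/\sigma_k$ converges in distribution to $N(0,1)$, uniformly over normal models with spectrum in $\mathcal S(K)$, if and only if
$$
p=o\big(n^{3/5}\log^{4/5}n\big).
$$

### 4.3 Affine Equivariant Estimators

The point estimator of SVW is $p_k(\hat\Gamma)$, the proportion computed from the eigenvalues of an affine equivariant shape estimator $\hat\Gamma$. Every estimator of this form loses the classical limit in a much lower dimension.

**Theorem 4.** Suppose that $p^3/n\to\infty$ with $n\ge p+1$. For any sequence of affine equivariant shape estimators and any sequence of normal models with spectra in $\mathcal S(K)$,
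$$
\sqrt{np}\,\{p_k(\hat\Gamma)-p_k\}\longrightarrow+\infty\quad\text{in probability}.
$$

Hence an interval centered at $p_k(\hat\Gamma)$ with length of order $(np)^{-1/2}$ has coverage tending to 0. This holds even if the loss functions depend on $n$ and $p$. The error overstates the explained variance, and so favors retaining too few components.

## 5. EXAMPLE

Take $\lambda_j=2-j/p$ and $k=p/2$. This spectrum belongs to $\mathcal S(1)$, and $p_k\to7/12$. Table 1 compares the length suggested by (1) with the best expected length at this spectrum among orthogonally invariant intervals valid on $\mathcal S(8)$. With $n=2p$, formula (1) suggests an accuracy of order $1/n$, whereas only $1/\log^2n$ is possible.

*Table 1. Orders of Interval Lengths for Equally Spaced Eigenvalues*

| $p$ | $p_k$, from (1) | $p_k$, best possible | $\gamma_k$, best possible |
|---|---|---|---|
| $n^{1/2}$ | $n^{-3/4}$ | $n^{-3/4}$ | $n^{-1/2}$ |
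| $n^{3/5}$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-2/5}/\log n$ |
| $n^{3/4}$ | $n^{-7/8}$ | $n^{-1/2}/\log^2n$ | $n^{-1/4}/\log n$ |
| $n/2$ | $n^{-1}$ | $1/\log^2n$ | $1/\log n$ |

## 6. CONCLUSION

For normal data with evenly spread eigenvalues and $k$ in the bulk, intervals of the classical order of length exist up to $p\asymp n^{1/2}$ for a shape eigenvalue and up to $p\asymp n^{3/5}\log^{4/5}n$ for the explained variance, and no further. These limits apply to robust and nonrobust methods alike.

The estimators of Section 4.1 serve to show that the limits are sharp. They use normality and the constant $K$, they are sensitive to outliers, and we give no fast algorithm for them. Theorem 4 does not cover the bias-corrected bootstrap intervals of SVW, which need not be centered at the point estimate. How much of the range between $n^{1/3}$ and $n^{3/5}\log^{4/5}n$ those intervals recover remains open.

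## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants depending only on $K,\delta,\alpha$. Further dependence is shown by a subscript. We rescale the data so that the given spectrum has $\lambda_p=1$, and hence lies in $[1,1+K]$.

### Proof of Theorem 1

Take $\mu=0$. Let $\psi$ be an orthogonally invariant function of the sample with values in $[0,1]$. For a positive vector $\lambda$, not necessarily ordered, put $g(\lambda)=E_{\operatorname{diag}(\lambda)}\psi$ and $g_i=\partial g/\partial\lambda_i$. Averaging a test over rotations shows that the total variation distance $\mathrm{TV}(\lambda,\lambda')$ between $\bar P_\lambda$ and $\bar P_{\lambda'}$ equals $\sup_\psi|g(\lambda)-g(\lambda')|$. For vectors with entries in $[1,C]$, Pinsker's inequality gives
$$
\mathrm{TV}(\lambda,\lambda')\le C\sqrt n\,\|\lambda-\lambda'\|. \tag{A.1}
$$
For a set $I$ of indices with distinct $\lambda_i$, define the divided difference
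$$
g[I]=\sum_{i\in I}\frac{g_i}{\prod_{j\in I\setminus\{i\}}(\lambda_i-\lambda_j)}.
$$

**Lemma A.1.** Suppose that the $\lambda_i$, $i\in B$, are distinct and at least 1. For every $\ell\ge3$,
$$
\sum_{I\subset B,\ |I|=\ell}g[I]^2\le\frac{(n+\ell-1)^\ell}{8(\ell-1)!}.
$$

**Proof.** Let $\kappa=(i_1,\dots,i_\ell)$ be one of the $(\ell-1)!/2$ undirected cycles through $I$. Obtain $\Sigma(\epsilon)$ from $\operatorname{diag}(\lambda)$ by placing $\epsilon_m$ in positions $(i_m,i_{m+1})$ and $(i_{m+1},i_m)$, where $i_{\ell+1}=i_1$. We compute $\partial_{\epsilon_1}\cdots\partial_{\epsilon_\ell}E_{\Sigma(\epsilon)}\psi$ at 0 in two ways.

Modulo terms divisible by some $\epsilon_m^2$, the block indexed by $I$ has characteristic polynomial $\prod_{i\in I}(x-\lambda_i)-2\epsilon_1\cdots\epsilon_\ell$. Its eigenvalues are analytic in $\epsilon$ near 0. Modulo the same terms, they therefore equal
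$$
\lambda_i+\frac{2\epsilon_1\cdots\epsilon_\ell}{\prod_{j\in I\setminus\{i\}}(\lambda_i-\lambda_j)}.
$$
By invariance of $\psi$, the mixed derivative is $2g[I]$.

Next, the density $f$ of the sample satisfies $\partial f/\partial\Sigma_{ij}=\sum_{a=1}^n\partial^2f/\partial x_{ai}\partial x_{aj}$ for $i\ne j$ (Plackett 1954). Let $z_i\sim N_n(0,I_n)$ be the standardized $i$th column of the data matrix, and let $H_i=z_iz_i^t-I_n$. Applying the identity along each edge gives
$$
2g[I]\prod_{i\in I}\lambda_i=E(\psi T_\kappa),\qquad T_\kappa=\operatorname{tr}(H_{i_1}\cdots H_{i_\ell}).
$$
Put $T_I=\sum_\kappa T_\kappa$, so that $|E\psi T_I|\ge(\ell-1)!\,|g[I]|$. The $H_i$ are independent and centered. Thus the $T_I$ are centered and mutually orthogonal.

To bound $ET_I^2$, fix $\kappa$ and expand its trace as a sum over labels $a_1,\dots,a_\ell\in\{1,\dots,n\}$ of its edges. We have $E(H_i)_{ab}(H_i)_{cd}=1\{a=c,b=d\}+1\{a=d,b=c\}$. Hence $ET_\kappa T_I$ is a sum over cycles $\kappa'$ and over the two ways, at each vertex, of identifying the edge ends of $\kappa'$ with those of $\kappa$. Each choice defines a perfect matching of the $2\ell$ edge ends of $\kappa$, and different choices give different matchings because $\ell\ge3$. A choice contributes the number of labelings for which matched ends carry equal labels. By Isserlis's formula, the sum of these numbers over all perfect matchings is
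$$
E\|z_1\|^{2\ell}=n(n+2)\cdots(n+2\ell-2)\le(n+\ell-1)^\ell.
$$
So $ET_I^2\le\frac12(\ell-1)!(n+\ell-1)^\ell$. The lemma follows from Bessel's inequality, $\sum_I(E\psi T_I)^2/ET_I^2\le\operatorname{var}\psi\le1/4$. ∎

**Lemma A.2.** Suppose in addition that $|B|=N$ and that the $\lambda_i$, $i\in B$, lie in an interval of length $b$, where $32nb^2\le N$. Let $2\le L\le N/2$. If $v$ is supported on $B$ and $\sum_iv_i\lambda_i^j=0$ for $0\le j<L$, then
$$
\Big|\sum_iv_ig_i\Big|\le\tfrac12\sqrt n\;2^{-L}\|v\|.
$$

**Proof.** For $J\subset B$ with $|J|=L$, let $P_J$ be the polynomial of degree less than $L$ that interpolates the points $(\lambda_j,g_j)$, $j\in J$. For $i\in B\setminus J$, Newton's formula gives
$$
g_i-P_J(\lambda_i)=g[J\cup\{i\}]\prod_{j\in J}(\lambda_i-\lambda_j).
$$
Since $\sum_i v_iP_J(\lambda_i)=0$, it follows that $|\sum_i v_ig_i|^2\le\|v\|^2b^{2L}\sum_{i\in B\setminus J}g[J\cup\{i\}]^2$. Average over $J$ and apply Lemma A.1 with $\ell=L+1$. As $L\le n$, we obtain
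$$
\Big|\sum_iv_ig_i\Big|^2\le\|v\|^2b^{2L}\frac{(L+1)(n+L)^{L+1}}{8(N)_L}\le\|v\|^2\frac{(L+1)n}4\Big(\frac{4nb^2}N\Big)^L\le\frac n4\,4^{-L}\|v\|^2.\qquad∎
$$

**Lemma A.3.** Let $\theta>0$ be sufficiently small, $p^2/n\ge C_\theta$, and $\lambda\in\mathcal S(K)$. There are $\lambda^0,\lambda^1\in\mathcal S(8K)$ with
$$
\mathrm{TV}(\lambda,\lambda^0)\le C\sqrt\theta,\qquad \mathrm{TV}(\lambda^0,\lambda^1)\le(\theta p^2/n)^{-1/2}.
$$
They can be chosen to satisfy either one of

(a) $\min\{p_k(\lambda),p_k(\lambda^0)\}-p_k(\lambda^1)\ge c_\theta\tau^2$;

(b) $\gamma_k(\lambda)-\gamma_k(\lambda^1)\ge c_\theta\tau$.

**Proof.** Put
$$
N_0=\theta p^2/n,\quad q=\lceil\log_2N_0\rceil,\quad r=\lfloor N_0/(2q)\rfloor,\quad N=2qr,\quad a=4K/p,\quad\Delta=2ra.
$$
By increasing $C_\theta$ we may make $p$, $q$, and $r/q$ as large as needed. Also $r/p\ge c_\theta\tau$ and $N\le\theta p$.

*The motion.* Let $Q(x)=\prod_{m=1}^q\{1-x^2/(m-\frac12)^2\}$. By the product formula for the cosine, $Q(x)$ equals $\cos\pi x$ times a factor greater than 1 when $0<|x|\le q$. Hence, for $0\le s\le1/2$, the equation $Q(x)=s$ has one simple root within $1/6$ of each of the $2q$ points $\pm(m-\frac12)$. Denote these roots by $\pm y_m(s)$. Each is smooth and monotone in $s$.

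Let $t_0=\lambda_k$ in case (a) and $t_0=\lambda_k-\Delta/2$ in case (b). Consider the $N$ points
$$
\mathcal A_s=\Big\{t_0+\Big(j-\frac{r+1}2\Big)a\pm\Delta y_m(s):\ 1\le j\le r,\ 1\le m\le q\Big\}.
$$
They form $2q$ groups, each of width less than $\Delta/2$, and each group moves rigidly by at most $\Delta/6$. Distinct points of $\mathcal A_s$ are thus at least $a$ apart. All points remain in an interval containing $\lambda_k$ of length $b=2q\Delta=8KN/p$. For small $\theta$ we have $32nb^2\le N$ and $b\le\delta/(4K)$, whereas $\lambda_k$ is at least $\delta/(2K)$ from both $\lambda_1$ and $\lambda_p$. Only the constant coefficient of $Q-s$ varies, so the first $L=2q-1$ power sums of $\mathcal A_s$ do not depend on $s$.

*The spectra.* For each point of $\mathcal A_0$, delete a nearest entry of $\lambda$. The deleted entries are distinct and nonadjacent, so the remaining gaps are at most $2K/p$. At most $2N$ remaining entries are closer than $1/(8Kp)$ to $\mathcal A_0\cup\mathcal A_{1/2}$. Move each of these by at most $1/(4Kp)$ so that it no longer is. This is possible because at most one point of each of the two sets is nearby. Call the resulting set $\mathcal U$, and let
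$$
\lambda^0=\mathcal U\cup\mathcal A_0,\qquad\lambda^1=\mathcal U\cup\mathcal A_{1/2}.
$$
Both spectra have smallest entry 1 and gaps in $[1/(8Kp),3K/p]$.

The spectrum $\lambda^0$ arises from $\lambda$ by changing at most $3N$ entries, each by at most $K/p$. So (A.1) gives the first distance bound. Along the path $\mathcal U\cup\mathcal A_s$, the velocity satisfies the conditions of Lemma A.2, and the length of the path is at most $N\Delta/6$. Since $\sqrt n\,\Delta\le\sqrt N$ and $2^{-L}\le2N_0^{-2}$, integration gives $\mathrm{TV}(\lambda^0,\lambda^1)\le N_0^{-1/2}$.

*Case (a).* The moving points stay at least $\Delta/12\ge a$ from $t_0$, so no entry crosses $\lambda_k$ at any stage. Summing residues over the right half-plane, and using $1\le Q(\mathrm iv)\le\cosh\pi v$, gives
$$
\frac d{ds}\sum_my_m(s)=\sum_m\frac1{Q'(y_m(s))}=-\frac1{2\pi}\int_{-\infty}^\infty\frac{dv}{Q(\mathrm iv)-s}\le-\frac1{2\pi}.
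$$
Therefore $s_k(\lambda^0)-s_k(\lambda^1)\ge r\Delta/(4\pi)$. The two traces are equal, so $p_k(\lambda^0)-p_k(\lambda^1)\ge cr^2/p^2$. Finally, $|p_k(\lambda)-p_k(\lambda^0)|\le Cqr/p^2$, which is less than half of this when $r/q$ is large.

*Case (b).* One group is initially centered at $\lambda_k$. Since $Q(x)\le1-4x^2$ on $[0,1/2]$, we have $y_1(1/2)\le8^{-1/2}$, and this group moves down by more than $\Delta/8$. At least $r/4-1$ of its points pass below $\lambda_k$, and no other group meets $\lambda_k$. At most two entries cross $\lambda_k$ in going from $\lambda$ to $\lambda^0$. Hence
$$
\lambda^1_k\le\lambda_k-\frac{r/4-4}{8Kp}.
$$
The logarithm of $|\Sigma|^{1/p}$ changes by at most $(3NK/p+N\Delta/6)/p\le C\theta r/p$. For small $\theta$, this proves (b). ∎

**Proof of Theorem 1.** Suppose that $\lambda'\in\mathcal S(8K)$ and $\mathrm{TV}(\lambda,\lambda')\le\frac12-\alpha$. With $\bar P_\lambda$-probability at least $\frac12-\alpha$, a valid interval contains the parameter values at both $\lambda$ and $\lambda'$. Fix a small $\theta$ and take $\lambda'=\lambda^1$. This gives the terms $\tau$ and $\tau^2$ whenever $p^2/n$ exceeds a constant $C_0$. If $p^2/n\le C_0$, these terms are bounded by multiples of $n^{-1/2}$ and $(np)^{-1/2}$.

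For the term $(np)^{-1/2}$, add $\epsilon=c(np)^{-1/2}$ to every eigenvalue and use (A.1). The proportion decreases by
$$
\frac{\epsilon\sum_{i\le k<j}(\lambda_i-\lambda_j)}{s_p(\lambda)\{s_p(\lambda)+p\epsilon\}}\ge c\epsilon.
$$
The term $n^{-1/2}$ is at most $C\tau$ unless $p^2/n\le C_0$. In the latter case, increase $\lambda_k$ alone by $cn^{-1/2}\le1/(2Kp)$ and use (A.1) again. ∎

### Proof of Theorem 2

Let $\lambda$ be the true spectrum and work in an eigenbasis of $\Sigma$. The variables $\xi_j=S_{jj}/\lambda_j-1$ are independent copies of $\chi^2_\nu/\nu-1$. Put
$$
M(w)=\frac1\nu\sum_j\frac{\lambda_j^2}{|\lambda_j-w|^2},\qquad Z(w)=\sum_j\frac{\lambda_j\xi_j}{\lambda_j-w}.
$$

**Lemma A.4.** If $M(w)\le1/2$, then $E|R_\lambda(w)-1|^2\le6M(w)$ and $E|R_\lambda(w)-1-Z(w)|^2\le8M(w)^2$.

**Proof.** Write $\nu S_{ij}=(\lambda_i\lambda_j)^{1/2}z_i^tz_j$ with independent $z_j\sim N_\nu(0,I_\nu)$. Let $d_I$ be the Gram determinant of $(z_j)_{j\in I}$ divided by $(\nu)_{|I|}$. Gram–Schmidt orthogonalization gives $E(d_I\mid z_j,\,j\in J)=d_{I\cap J}$. For $|I|=m$ it also gives
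$$
Ed_I^2=\prod_{j=0}^{m-1}\Big(1+\frac2{\nu-j}\Big)=EY^{-m},\qquad Y\sim\mathrm{Beta}(\nu+1,2)
$$
(see Drton, Massam, and Olkin 2008 for moments of Wishart minors). Consider the orthogonal Hoeffding decomposition $d_I=\sum_{J\subset I}\xi_J$, in which $\xi_\emptyset=1$ and $\xi_{\{j\}}=\xi_j$. By inclusion–exclusion, $E\xi_J^2=E(Y^{-1}-1)^m=(m+1)!/(\nu)_m$ for $|J|=m$.

The numerator of $R_\lambda$ is $\sum_Id_Iw^{p-|I|}\prod_{j\in I}(-\lambda_j)$. Substituting the decomposition yields
$$
R_\lambda(w)=\sum_J\xi_J\prod_{j\in J}\frac{\lambda_j}{\lambda_j-w}.
$$
By Maclaurin's inequality and $p\le\nu$, the terms with $|J|=m$ have total second moment at most
$$
\frac{(m+1)!}{(\nu)_m}\binom pm\Big(\frac{\nu M}p\Big)^m\le(m+1)M^m.
$$
Sum over $m\ge1$ and over $m\ge2$. ∎

**Lemma A.5.** Let $\mathcal E$ be the event that $\lambda$ is compatible. If $A\ge C$, then $P(\mathcal E^c)\le C/A+C/n$, and
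$$
E\Big[1_{\mathcal E}\sup_{t+\mathrm iy\in\mathcal C_\lambda}\int_y^\infty\big|\log|R_\lambda|-\operatorname{Re}Z\big|(t+\mathrm iv)\,dv\Big]\le C\Big(\frac1{\sqrt n}+\frac pn\log\frac{2n}p\Big).
$$

**Proof.** The lower bound on the gaps implies that, for all real $t$ and $y>0$,
$$
\sum_j\frac1{1+(\lambda_j-t)^2/y^2}\le C(1+py). \tag{A.2}
$$
For $m\ge0$, let $y_m=2^m\eta_\lambda$ and $M_m=M(\lambda_k+\mathrm iy_m)$. Then
$$
M_m\le\frac{C\min(1+py_m,\,p)}{ny_m^2}\le\frac{C2^{-m}}A.
$$
Let $B_m$ be the part of $\mathcal C_\lambda$ with $y_m\le\operatorname{Im}w\le2y_m$. Within distance $y_m/2$ of $B_m$, we have $M(w)\le49M_m\le1/2$. Lemma A.4 and the mean value inequality for holomorphic functions give
$$
E\sup_{B_m}|R_\lambda-1|^2\le CM_m,\qquad E\sup_{B_m}|R_\lambda-1-Z|\le CM_m.
$$
The second condition in (2) therefore fails with probability at most $C\sum_m2^{m/2}M_m\le C/A$. The first fails with probability at most $C/n$, by Chebyshev's inequality.

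On $\mathcal E$, the integrand is at most $|R_\lambda-1-Z|+|R_\lambda-1|^2$. So the expectation is at most $C\sum_my_mM_m\le Cn^{-1}\{\eta_\lambda^{-1}+p\log(2+\eta_\lambda^{-1})\}$, which gives the stated bound. ∎

The next step is deterministic. On $\mathcal E$, both $\lambda$ and $\tilde\lambda$ are compatible. Their traces are within a factor of 3, so $\tilde\lambda$ also has bounded entries and gaps of order $1/p$, and it satisfies (A.2). Put $\eta=\max(\eta_\lambda,\eta_{\tilde\lambda})$ and $d=|\lambda_k-\tilde\lambda_k|$. Let $N(t)$ and $\tilde N(t)$ count the entries of the two spectra above $t$. On the upper half-plane, define
$$
h(w)=\sum_j\{\log(\lambda_j-w)-\log(\tilde\lambda_j-w)\},
$$
with principal logarithms.

**Lemma A.6.** On $\mathcal E$, let $t$ lie in the closed interval between $\lambda_k$ and $\tilde\lambda_k$. Let $y\ge4\max(\eta,d)$, and let $L\ge1$ be an integer. Write $x_j=(\lambda_j-t)/y$ and $\tilde x_j=(\tilde\lambda_j-t)/y$. Then
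$$
\Big|\int_0^y\operatorname{Re}h(t+\mathrm iv)\,dv\Big|\le Cye^{3L}+Cpy^2/L^2. \tag{A.3}
$$
If $t$ belongs to neither spectrum, then also
$$
|N(t)-\tilde N(t)|\le C(\eta/y)^{1/4}e^{3L}+C\sum_j\Big(\frac1{1+L^2x_j^2}+\frac1{1+L^2\tilde x_j^2}\Big). \tag{A.4}
$$

**Proof.** On the convex set $\mathcal C_\lambda\cap\mathcal C_{\tilde\lambda}$ we have $h=\log R_{\tilde\lambda}-\log R_\lambda$, because both sides have the same exponential and vanish at infinity. By (2), $|h(w)|\le2(\eta/\operatorname{Im}w)^{1/4}$ there.

Put $w=t+\mathrm iy(1+\zeta)/(1-\zeta)$. For $|\zeta|\le1/4$ we have $\operatorname{Im}w\ge3y/5$ and $\operatorname{Im}w-|\operatorname{Re}w-t|\ge y/3$, so $w$ lies in both cones. Write $x=\cot\beta$ with $\beta\in(-\pi/2,\pi/2]$. Then
$$
\lambda_j-w=y(x_j-\mathrm i)\frac{1-\zeta e^{2\mathrm i\beta_j}}{1-\zeta},
$$
and hence
$$
h(w)=h(t+\mathrm iy)-\sum_{m\ge1}\frac{b_m}m\zeta^m,\qquad b_m=\sum_j\big(e^{2\mathrm im\beta_j}-e^{2\mathrm im\tilde\beta_j}\big).
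$$
Cauchy's estimate gives $|b_m|\le Cm4^m(\eta/y)^{1/4}$. If $T(\beta)=\sum_{|m|\le2L}t_me^{2\mathrm im\beta}$ with $|t_m|\le C$, it follows that
$$
\Big|\sum_j\{T(\beta_j)-T(\tilde\beta_j)\}\Big|\le C(\eta/y)^{1/4}e^{3L}. \tag{A.5}
$$

The identity $\frac\pi2\operatorname{sign}x=\arctan x+\beta$ and direct integration give
$$
\pi\{N(t)-\tilde N(t)\}=\operatorname{Im}h(t+\mathrm iy)+\sum_j(\beta_j-\tilde\beta_j),
$$
$$
\frac1y\int_0^y\operatorname{Re}h(t+\mathrm iv)\,dv=\operatorname{Re}h(t+\mathrm iy)+\sum_j(\beta_j\cot\beta_j-\tilde\beta_j\cot\tilde\beta_j).
$$
It remains to approximate the two summands. Write
$$
\beta=\tfrac12\sin2\beta+f_0(\beta)\sin^2\beta,\qquad \beta\cot\beta=1+f_1(\beta)\sin^2\beta.
$$
Both $f_0$ and $f_1$ are smooth on $[-\pi/2,\pi/2]$. Extend them with period $\pi$. The extension of the even function $f_1$ is Lipschitz. With $\omega=\pi/2-|\beta|=\arctan|x|$, we have, for $l=0,1$,
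$$
|f_l(\beta+s)+f_l(\beta-s)-2f_l(\beta)|\le Cs^2+C|s|^l\,1\{|s|\ge\omega\}.
$$
Replace $f_l$ by its convolution with the Jackson kernel, the probability density on $[-\pi/2,\pi/2]$ proportional to $(\sin Ls/\sin s)^4$. This kernel is at most $CL(1+L|s|)^{-4}$, so the error is at most $CL^{-2}+CL^{-l}(1+L\omega)^{-2}$. Since $\sin^2\beta=(1+x^2)^{-1}$, we obtain polynomials $T_0,T_1$ as in (A.5) with
$$
|\beta-T_0(\beta)|\le\frac C{1+L^2x^2},\qquad|\beta\cot\beta-T_1(\beta)|\le\frac C{L^2(1+x^2)}+\frac C{L(1+L^2x^2)}.
$$
The first bound gives (A.4). The second, summed by means of (A.2), gives (A.3). ∎

**Proof of Theorem 2.** We work on $\mathcal E$.

*The eigenvalue.* For $t$ strictly between $\lambda_k$ and $\tilde\lambda_k$,
$$
|N(t)-\tilde N(t)|\ge c(1+pd). \tag{A.6}
$$
Indeed, one count is at least $k$ and the other is at most $k-1$. Moreover, $t$ is at least $d/2$ from one endpoint, all gaps are at most $C/p$, $d\le C$, and $\min(k,p-k)\ge\delta p$.

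Suppose that $d>\eta$. Take $y=4d$ and average (A.4) over $t$. Each $x_j$ and $\tilde x_j$ ranges over an interval of length $1/4$. The average of $(1+L^2x^2)^{-1}$ over such an interval is at most $C/\{L(1+x_*^2)\}$, where $x_*$ is either endpoint. By (A.2),
$$
c(1+pd)\le C(\eta/d)^{1/4}e^{3L}+C(1+pd)/L.
$$
Taking $L$ to be a large constant shows that $d\le C\eta$. We can therefore fix $A'$ so that $y=A'\eta_{\tilde\lambda}$ satisfies $4\max(\eta,d)\le y\le C\eta_\lambda$. From now on we use this $y$ and
$$
L=1+\big\lfloor\tfrac1{12}\log(2+p^2/n)\big\rfloor.
$$

If $p^2\le n$, then $L=1$ and $d\le y\le C_An^{-1/2}$. If $p^2>n$, then $cp/n\le y\le C_Ap/n$ and $e^{3L}\le Cpy/L^2$. In that case (A.2), (A.4), and (A.6) give $d\le Cy/L\le C_A\tau$. Using also (A.3), we have in both cases
$$
d\le C_A(n^{-1/2}+\tau),\qquad d(1+pd)+\Big|\int_0^y\operatorname{Re}h(\tilde\lambda_k+\mathrm iv)\,dv\Big|\le C_A(n^{-1/2}+p\tau^2). \tag{A.7}
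$$

The ratio $\hat e_p/|\Sigma|$ is distributed as a product of the variables $\chi^2_m/m$ for $\nu-p<m\le\nu$. Since $E|\log(\chi_m^2/m)|\le Cm^{-1/2}$, we have $p^{-1}E|\log(\hat e_p/|\Sigma|)|\le Cn^{-1/2}$. Choose $A$ and $n_0$ so that $P(\mathcal E^c)\le\alpha/2$. The assertion for $\gamma_k$ now follows from (A.7) and Markov's inequality.

*The proportion.* Let $t=\tilde\lambda_k$ and $F_\lambda(t)=kt+\sum_j(\lambda_j-t)_+$. Then $F_{\tilde\lambda}(t)=s_k(\tilde\lambda)$ and $0\le F_\lambda(t)-s_k(\lambda)\le Cd(1+pd)$. The identity $\pi^{-1}\int_0^\infty\log(1+x^2/v^2)\,dv=|x|$ shows that
$$
F_\lambda(t)-F_{\tilde\lambda}(t)=\frac{s_p(\lambda)-s_p(\tilde\lambda)}2+\frac1\pi\int_0^\infty\operatorname{Re}h(t+\mathrm iv)\,dv.
$$
Substituting this into (3) gives
$$
\hat s_k=F_\lambda(t)+\frac12\sum_j\lambda_j\xi_j-\frac1\pi\int_0^y\operatorname{Re}h(t+\mathrm iv)\,dv+\frac1\pi\int_y^\infty\log|R_\lambda(t+\mathrm iv)|\,dv.
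$$
Replace $\log|R_\lambda|$ by $\operatorname{Re}Z$, at the cost given in Lemma A.5. The second and fourth terms then add up to $\sum_{j\le k}\lambda_j\xi_j+\sum_ja_j\lambda_j\xi_j$, where
$$
a_j=\frac12+\frac1\pi\arctan\frac{\lambda_j-t}y-1\{j\le k\}.
$$

The $a_j$ are random, but they are monotone on each side of $k$. They also satisfy $|a_j|\le C/(1+|j-k|/m)$ with $m=\lceil p\eta_\lambda\rceil$. Split each side, moving away from $k$, into blocks of lengths $2^lm$, $l\ge0$. By summation by parts and Doob's maximal inequality, block $l$ contributes at most $C2^{-l}(2^lm/n)^{1/2}$ in expected absolute value. The total is at most $C_A(n^{-1/2}+p/n)$.

Combining these bounds with (A.7), we have on $\mathcal E$
$$
\hat p_k-p_k=\frac{\sum_j(1\{j\le k\}-p_k)\lambda_j\xi_j+W}{\operatorname{tr}S},\qquad E(1_{\mathcal E}|W|)\le C_A\Big(\frac1{\sqrt n}+\frac pn\log\frac{2n}p+p\tau^2\Big). \tag{A.8}
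$$
The sum has variance $s_p(\lambda)^2\sigma_k^2/\nu\asymp p/n$, and $\operatorname{tr}S\ge p/2$ on $\mathcal E$. The first two terms in the bound for $W$ are $O(\sqrt{p/n})$. Markov's inequality completes the proof. ∎

### Proof of Theorem 3

The condition on $p$ is equivalent to $\tau^2\sqrt{np}\to0$. Indeed, both hold when $p\le n^{.55}$, and otherwise $\log(2+p^2/n)\asymp\log n$.

Suppose that the condition holds. For fixed $A$, the bound for $W$ in (A.8) is $o(\sqrt{p/n})$. The sum in (A.8) is a linear combination of $\nu p$ independent centered $\chi_1^2$ variables with coefficients of comparable size. It is therefore uniformly asymptotically normal, by the Berry–Esseen theorem. Also $\operatorname{tr}S/s_p(\lambda)\to1$ uniformly in probability. The Kolmogorov distance between $\sqrt n(\hat p_k-p_k)/\sigma_k$ and $N(0,1)$ is thus uniformly at most $C/A+o(1)$. Now let $A\to\infty$ sufficiently slowly.

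If the condition fails, then $\tau^2\sqrt{np}$ is bounded away from 0 along a subsequence, on which $p^2/n\to\infty$. Apply Lemma A.3(a) to a spectrum in $\mathcal S(1)$. This gives $\lambda^0,\lambda^1\in\mathcal S(8)$ with $\mathrm{TV}(\lambda^0,\lambda^1)\to0$ and with $\sqrt{np}\,\{p_k(\lambda^0)-p_k(\lambda^1)\}$ bounded below by a positive constant. Under uniform asymptotic normality, the event $\{T_n\le p_k(\lambda^0)\}$ would have probability tending to $1/2$ under $\bar P_{\lambda^0}$. Its probability under $\bar P_{\lambda^1}$ would have lower limit greater than $1/2$, which is a contradiction. ∎

### Proof of Theorem 4

By equivariance we may take $\Sigma=\Lambda=\operatorname{diag}(\lambda)$. Then $\hat\Gamma$ is proportional to $H=\Lambda^{1/2}V\Lambda^{1/2}$, where $V$ is the estimate computed from a standard normal sample, rescaled to have trace 1. The law of $V$ is invariant under orthogonal conjugation. Let $u=\|V-I/p\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

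We first show that $u^2\ge c/n$ with probability tending to 1. Let $S_0$ be the covariance matrix of the standard normal sample. Then $V\propto S_0^{1/2}US_0^{1/2}$, where $U$ is the estimate computed from the centered observations multiplied by $S_0^{-1/2}$. These whitened observations are independent of $S_0$. Conditioning on $U$ and diagonalizing it, we see that $V$ has the same eigenvalues as a matrix $V'$ with $V'_{ij}=r_{ij}(V'_{ii}V'_{jj})^{1/2}$. Here the $r_{ij}$ are the sample correlations of a standard normal sample.

The $r_{ij}$, $i<j$, are pairwise independent, and $P(nr_{ij}^2\ge c_0)\ge1/2$ for an absolute constant $c_0>0$. With probability tending to 1, at least $p^2/3$ ordered pairs $i\ne j$ thus have $nr_{ij}^2\ge c_0$. If $u^2\le1/(48n)$, then at most $4p^2u^2\le p/12$ indices have $V'_{ii}<1/(2p)$. At least $p^2/6$ of the pairs avoid these indices, which gives $u^2\ge c_0/(24n)$. This proves the claim.

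Let $\Pi$ project onto the first $k$ coordinates, and let $H_{12}$ be the corresponding off-diagonal block of $H$. Put $G=H\Pi-\Pi H$ and $f(s)=\operatorname{tr}(e^{sG}\Pi e^{-sG}H)$. Then $f'(0)=\|G\|_F^2=2\|H_{12}\|_F^2$ and $|f''|\le4\|G\|_F^2\|H\|$. Ky Fan's maximum principle, applied at $s=1/(4\|H\|)$, gives
$$
s_k(H)\ge\operatorname{tr}(\Pi H)+\frac{\|H_{12}\|_F^2}{4\|H\|}\ge\operatorname{tr}(\Pi H)+\frac{c\,\|V_{12}\|_F^2}{u+1/p}. \tag{A.9}
$$

Now condition on the eigenvalues of $V$. We use the Poincaré inequality for the uniform distribution on $SO(p)$: a function with Lipschitz constant $\ell$ in the Frobenius metric has variance at most $C\ell^2/p$ (see Meckes 2019, chap. 5). As functions of the eigenvectors of $V$, the quantities $\operatorname{tr}(\Pi H)$, $\operatorname{tr}H$, and $\|V_{12}\|_F$ have Lipschitz constants at most $Cu$. The first two have means $s_k(\lambda)/p$ and $s_p(\lambda)/p$. The third has mean square $k(p-k)u^2/\{(p-1)(p+2)\}\ge cu^2$. Since $1\le\operatorname{tr}H\le1+K$, inequality (A.9) gives, with probability tending to 1,
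$$
\sqrt{np}\,\{p_k(\hat\Gamma)-p_k\}\ge u\sqrt n\,\big\{c\min(p^{1/2},\,up^{3/2})-O_P(1)\big\}.
$$
The right side tends to infinity in probability, because $u\ge cn^{-1/2}$ with probability tending to 1 and $p^3/n\to\infty$. ∎
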